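\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\ceiling}[1]{\left\lceil{#1}\right\rceil}
\newcommand{\spsp}{SP$^2$}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Uniprocessor Reduction with Tight Factor Two for Fixed-Priority Wormhole Networks with Per-Flow Virtual Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Timing analyses for priority-preemptive wormhole networks-on-chip (NoCs) commonly treat the route of a flow as a uniprocessor. Most of them have been refuted, and Ueter et al.\ asked whether such a reduction can be proved at all. We prove one for synchronous NoCs with static routes, one virtual channel per flow, a uniform per-hop delay, buffers that cover the credit round trip, and constrained-deadline sporadic flows. A higher-priority message is charged less than twice its length for each contiguous stretch that it shares with the analyzed route. The rest of the network enters only through jitter.

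Under XY routing, the test for the globally arbitrated \spsp{} protocol becomes valid for wormhole switching once the execution times of its self-suspending flows are doubled. Under the same routing, wormhole routers with links twice as wide meet every bound that the \spsp{} test certifies. The factor two is optimal in both statements. We also show that the buffer-aware analysis of Indrusiak et al.\ is unsafe, even under XY routing, and that the analysis of Xiong et al.\ is safe under XY routing but unsafe once a YX route is allowed.
\end{abstract}

\textbf{Keywords:} Network-on-Chip, Real-Time Scheduling, Wormhole Switching, Backpressure

\section{Introduction}

The cores of a many-core chip exchange data over a network-on-chip (NoC), and a hard real-time system needs a proven bound on the time that each message spends there. Wormhole switching with preemptive virtual channels is attractive because its buffers are small and its decisions are local. Its timing, however, is intricate. A high-priority message can block a low-priority one, be stopped by backpressure, be overtaken, and then block the same message again.

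Since the work of Mutka~\cite{Mutka} and Hary and \"Ozg\"uner~\cite{Hary}, the usual approach has been to regard a route as one processor. The analysis of Shi and Burns~\cite{SB} was the standard until Xiong et al.~\cite{X16} refuted it in 2016 by exhibiting repeated blocking. Repairs were proposed by Xiong et al.~\cite{X17}, Indrusiak et al.~\cite{IBN16,IBN18}, and Nikoli\'c et al.~\cite{Nik}. In 2022, Indrusiak and Burns~\cite{IB22} described the repaired analyses as safe in the sense that no counterexample was known. Other work uses network calculus~\cite{GM} or changes the flow control to avoid the problem~\cite{Burns}.

Ueter et al.~\cite{SP2} pointed out that none of the uniprocessor-style analyses had been proved to cover all the ways in which a message can progress through the buffers. They left open whether wormhole switching corresponds to a uniprocessor problem, and noted that even a safe approximate mapping was missing. They proposed the Simultaneous Progressing Switching Protocols (\spsp{}), in which a flow holds all of its links or none. These protocols reduce to uniprocessor scheduling with self-suspension, but they need global arbitration.

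\textbf{Contributions:} We consider synchronous NoCs with static routes, per-flow virtual channels, a uniform per-hop delay, buffers that sustain the full link rate, and constrained deadlines. In this model we answer three questions.
\begin{itemize}
\item \emph{Can wormhole switching be mapped safely to a uniprocessor?} Yes. A message of $C$ flits is charged at most $\max\{C,2C-b\}$ per shared stretch, where $b$ is the buffer size (Theorems~\ref{thm:charge} and~\ref{thm:main}). This charge is attained (Theorem~\ref{thm:tight}). The mapping gives a sufficient test, not an exact one.
\item \emph{How much does the \spsp{} test gain from global arbitration?} Under XY routing it gains at most a factor of two in link width. No smaller factor holds for all buffer sizes (Theorem~\ref{thm:speed}).
\item \emph{Are the repaired analyses correct?} The analysis of Xiong et al.\ is correct under XY routing (Theorem~\ref{thm:xlwx}) but fails for other minimal routes (Theorem~\ref{thm:yx}). The analysis of Indrusiak et al.\ fails already on an $8\times8$ mesh with XY routing (Theorem~\ref{thm:ibn}).
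\end{itemize}

\section{System Model and Problem Definition}

\subsection{Switching Mechanism}

Time is discrete, and a link carries one flit per cycle. Between two consecutive links of its route, each flow has private FIFO storage for $b$ flits, pipeline registers included. A flit that crosses a link in cycle $t$ may cross the next link from cycle $t+a$ on, where $a\ge1$. A place vacated in cycle $t$ may be refilled from cycle $t+c$ on, where $c\ge0$. We assume
\[
b\ \ge\ d:=a+c,
\]
which a flow needs in order to use the full link rate. Destinations always accept flits. In every cycle, each link serves the highest-priority flow that has a flit ready and room for it.

\subsection{Messages and Sporadic Flows}

We follow the notation of~\cite{SP2}. Flow $f_i$ releases messages of at most $C_i$ flits, at least $T_i$ cycles apart, with relative deadline $D_i\le T_i$. Its route $\Lambda_i$ consists of $\eta_i$ distinct links, so its latency without contention is $L_i=C_i+a(\eta_i-1)$. A smaller index means a higher priority. The network is initially empty.

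The set $share_i$ contains the higher-priority flows whose routes meet $\Lambda_i$. A link of $\Lambda_i$ is \emph{contended} if it lies on the route of such a flow. The \emph{self-suspending} flows of~\cite{SP2} are
\[
SS_i=\{f_j\in share_i \mid share_j\not\subseteq share_i\}.
\]

The \emph{dependency graph} has the links as vertices, with an arc from $\lambda$ to $\lambda'$ if some route uses $\lambda'$ directly after $\lambda$. The routes are \emph{unipathic} if this graph has at most one directed walk from any link to any link. XY routes on a mesh are unipathic, since every walk moves horizontally in one direction and then vertically in one direction.

\subsection{Problem Definition}

We seek upper bounds $R_i$ on the response times of the flows. It is convenient to leave out the pipeline latency. We call $X_i$ a \emph{net bound} for $f_i$ if $X_i+a(\eta_i-1)$ bounds its response time.

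\section{Existing Analyses and Progressions}

\subsection{Summary of Existing Analyses}

The tests considered here solve, in priority order,
\begin{equation}\label{eq:old}
\begin{aligned}
R_i&=L_i+\sum_{f_j\in share_i}I_{j\to i},\\
I_{j\to i}&=\ceiling{\frac{R_i+J_{j\to i}}{T_j}}(L_j+B_{j\to i}),
\end{aligned}
\end{equation}
and accept if $R_i\le D_i$ for all $i$. Here $J_{j\to i}=R_j-L_j$ if $f_j\in SS_i$, and $J_{j\to i}=0$ otherwise. Let $down(j,i)$ contain the flows of $share_j\setminus share_i$ that meet $\Lambda_j$ after $\Lambda_i\cap\Lambda_j$.
\begin{itemize}
\item The \emph{\spsp{} test}~\cite[Sec.~VI]{SP2} has $B_{j\to i}=0$.
\item \emph{XLWX}~\cite{X17} has $B_{j\to i}=\sum_{f_k\in down(j,i)}I_{k\to j}$.
\item \emph{IBN}, as given in~\cite{IBN16}, has
\[
B_{j\to i}=\sum_{f_k\in down(j,i)}\ceiling{\frac{R_j}{T_k}}\min\{b\,|\Lambda_i\cap\Lambda_j|,\,L_k\}.
\]
\end{itemize}
Our counterexamples depend neither on the jitter terms nor on the second argument of this minimum.

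The idea of capping repeated interference by the buffer space is due to Indrusiak et al.~\cite{IBN16}, and Nikoli\'c et al.~\cite{Nik} also cap it by the packet size. The form of the charges in Theorem~\ref{thm:charge} should be credited to them. We contribute conditions under which such charges are valid and a proof that covers all progressions.

Several tools are borrowed. The min-plus recurrence below is standard~\cite{BCOQ}, as is the duality between customers and empty places~\cite{GN}. Tracing the cause of a delay backwards is the delay-sequence method~\cite{LMRR}, and measuring delay by increasing chains is familiar from Hammersley's process~\cite{AD}.

\subsection{Progression Model}

Number the links of a route by consecutive integers. A \emph{slot} is a link together with a cycle. The slot of link $\ell$ in cycle $t$ has \emph{column} $u=t-a\ell$ and \emph{row} $v=u+d\ell$, and we write it as the point $(\ell,u)$. An unhindered flit stays in one column, and a returning credit stays in one row. Shifting the link numbers shifts all columns equally.

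A slot is \emph{blocked} for a flow if a higher-priority flow uses it, and \emph{free} otherwise. A \emph{window} is an interval of columns. A \emph{chain} is a set of slots that is strictly increasing in both column and row.

Fix a message $\mu$ with $C$ flits, and let $r$ be the column of its release on its first link. Let $N(\ell,u)$ count its flits that cross link $\ell$ in columns before $u$. The message is \emph{pending} at column $u\ge r$ if $N(\ell,u)<C$ on its last link. Thus $X$ is a net bound exactly when no message is pending for more than $X$ columns. The switching mechanism gives
\begin{equation}\label{eq:rec}
N(\ell,u)=\min\left\{
\begin{aligned}
&N(\ell,u-1)+[(\ell,u-1)\text{ is free}],\\
&N(\ell-1,u),\\
&N(\ell+1,u-d)+b.
\end{aligned}\right.
\end{equation}
On the first link, $N(\ell-1,u)$ stands for the \emph{source term} $C\cdot[u>r]$. On the last link, the third term is absent.

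Equation~\eqref{eq:rec} ignores earlier messages of the same flow. This is correct if they are no longer pending at $r$, which will always hold by induction. Indeed, for $q\le b$, the flit $b$ places ahead of the $q$-th flit of $\mu$ has then crossed every link by column $r-1-(b-q)$. Its credit is therefore back by column $r+q-1$.

Put $H(\ell,u)=N(\ell,u)+b\ell$. By~\eqref{eq:rec} and monotonicity in $u$, all points $x,y$ satisfy
\begin{align}
N(x)\le N(y)&\quad\text{if } u(x)\le u(y),\ \ell(x)\ge\ell(y),\label{eq:monoN}\\
H(x)\le H(y)&\quad\text{if } v(x)\le v(y),\ \ell(x)\le\ell(y).\label{eq:monoH}
\end{align}
We say that $\mu$ is \emph{stalled} at $(\ell,u)$ if
\[
N(\ell,u+1)=N(\ell,u)<N(\ell-1,u+1).
\]

\begin{lemma}\label{lem:local}
(a) If $\mu$ is stalled at a free slot $(\ell,u)$, then $\ell$ is not its last link, $\mu$ is stalled at $(\ell+1,u-d)$, and $N(\ell,u)=N(\ell+1,u-d)+b$.

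(b) Suppose that $\ell$ is not the last link, no link before $\ell$ is contended, and $0<N(\ell,u)<C$. Then the first or third term attains the minimum in~\eqref{eq:rec}.

(c) If $\mu$ is pending at $u$, then in column $u$ it either uses its last link or is blocked on a link that comes after all links it uses in that column.
\end{lemma}

\begin{proof}
(a) Let $n=N(\ell,u)$. Only the third term can attain the minimum at $(\ell,u+1)$, so $N(\ell+1,u+1-d)=n-b$. Equation~\eqref{eq:rec} at $(\ell,u)$ gives $N(\ell+1,u-d)\ge n-b$, hence equality. Finally, $N(\ell,u+1-d)\ge n-(d-1)>n-b$.

(b) Suppose that only the second term attains the minimum $n$. Then $N(\ell,u-1)=N(\ell-1,u)=n$. If $\ell$ is not the first link, it follows that $N(\ell-1,u-1)=n$. At $(\ell-1,u)$ the first term is then $n+1$, and the third is at least $n-(d-1)+b>n$. So the same situation holds one link earlier. On the first link it forces $n\in\{0,C\}$, a contradiction.

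(c) Let $n<C$ flits cross the last link before column $u$, and suppose that none does in column $u$. Let $\ell$ be the first link with $N(\ell,u+1)=n$. Then $\mu$ is stalled at $(\ell,u)$ and uses no later link in this column. The third term at $(\ell,u+1)$, if present, is at least $n-(d-1)+b>n$. Hence $(\ell,u)$ is blocked.
\end{proof}

The three terms of~\eqref{eq:rec} define three \emph{steps} into $(\ell,u)$: a \emph{wait} at the slot $(\ell,u-1)$, a \emph{forward} step from $(\ell-1,u)$, and a \emph{backward} step from $(\ell+1,u-d)$. A step is \emph{tight} if its term attains the minimum. Tight steps have the following increments.
\begin{center}
\begin{tabular}{l|cccc}
 & $u$ & $v$ & $N$ & $H$\\\hline
wait at a blocked slot & 1 & 1 & 0 & 0\\
wait at a free slot & 1 & 1 & 1 & 1\\
forward & 0 & $d$ & 0 & $b$\\
backward & $d$ & 0 & $b$ & 0
\end{tabular}
\end{center}

\begin{lemma}\label{lem:walk}
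(a) The blocked slots at which a walk of tight steps from $y$ to $z$ waits form a chain. This chain fills all but at most $N(z)-N(y)$ columns of $[u(y),u(z))$, and all but at most $H(z)-H(y)$ rows of $[v(y),v(z))$.

(b) If $N(z)<C$ and $u(z)\ge r$, then the window $[r,u(z))$ contains a chain of blocked slots on the route, in rows below $v(z)$, that leaves at most $N(z)$ of its columns empty.
\end{lemma}

\begin{proof}
Part (a) follows from the table and $b\ge d$. For (b), trace tight steps back from $z$, preferring forward steps, until the source term is tight on the first link. This terminates, because $u+v$ decreases and the second term is always tight when $u\le r$. At the initial point $N<C$, so there $N=0$ and $u\le r$. Apply (a) and discard the columns before $r$.
\end{proof}

\section{Removing a Message from a Chain}

By Lemma~\ref{lem:walk}, a long delay produces a long chain of higher-priority slots. Such a chain may meet one flit many times, so we do not count these meetings. We exchange the slots of a message for slots that delayed it, and bound how much shorter the chain becomes.

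\begin{definition}[Charge]
Let $\sigma$ be a subpath of $\Lambda_j$. A number $\widehat C$ is a \emph{charge} for $\sigma$ if the following holds for every message $\mu$ of $f_j$, every window, and every chain $K$ in that window. There is a chain $K'$ in the window with $|K'|\ge|K|-\widehat C$ that consists only of
\begin{itemize}
\item slots of $K$ other than those used by $\mu$ on $\sigma$, and
\item slots on $\sigma$ that are blocked for $f_j$.
\end{itemize}
The chain $K$ may contain slots of links outside $\sigma$, numbered in any way.
\end{definition}

Any number larger than a charge is a charge. A net bound for $f_j$ is also a charge, since the slots of $\mu$ can simply be deleted.

Let $\sigma$ consist of the links $p,\dots,q$. If $q'$ is the first contended link of $\Lambda_j$ after $q$, put $\beta=b(q'-q)$. If there is none, put $\beta=\infty$. In either case $\beta\ge b$.

\begin{theorem}\label{thm:charge}
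Suppose that $T_j$ is a net bound for $f_j$.

(a) $C_j+\max\{0,C_j-\beta\}$ is a charge for $\sigma$.

(b) If no link of $\Lambda_j$ before $\sigma$ is contended, then $C_j+b(q-p)$ is a charge for $\sigma$.
\end{theorem}

\begin{proof}
Let $\mu$ have $C\le C_j$ flits, let $E$ be the set of slots it uses on $\sigma$, and let the window start at column $u_0$. For $s=(\ell,u)\in E$ put $s^+=(\ell,u+1)$. The wait from $s$ to $s^+$ is tight.

\emph{Part (a).} Put $H_0=bq+\min\{\beta,C\}$ and
\begin{align*}
\nu(K)&=\max\bigl(\{0\}\cup\{N(s^+)\mid s\in K\cap E\}\bigr),\\
\chi(K)&=\max\bigl(\{H_0\}\cup\{H(s^+)\mid s\in K\cap E\}\bigr).
\end{align*}
We describe an exchange that removes at least one slot of $E$, adds only blocked slots on $\sigma$, and shortens the chain by at most the decrease of $\nu+\chi$. Initially $\nu\le C$ and $\chi\le C+bq$. Repeating the exchange until $K\cap E=\emptyset$ therefore loses at most $2C-\min\{\beta,C\}$ slots, as required.

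Let $e$ be the last slot of $K\cap E$. Trace tight steps back from $e$ as follows. On link $p$, stop. Elsewhere, take the forward step if it is tight, and otherwise the wait if it is tight. If neither is tight, stop when on link $q$, and take the backward step when not. As in Lemma~\ref{lem:walk}, this terminates. We obtain a tight walk within $\sigma$ from a point $x_0$ through $e$ to $e^+$.

\emph{Case 1: $x_0$ is on link $p$.} Let $y$ be the first point of the walk such that
\begin{equation}\label{eq:left}
u(s)<u(y)\ \Rightarrow\ v(s)<v(y)\quad\text{for all }s\in K.
\end{equation}
The point $e$ has this property. Let $K_1=\{s\in K\mid u(s)<u(y)\}$. Form $K'$ from $K_1$, the blocked slots in the window at which the walk waits between $y$ and $e$, and the slots of $K$ after $e$. By~\eqref{eq:left}, $K'$ is a chain. The removed slots lie in distinct columns of the window within $[u(y),u(e)]$. Lemma~\ref{lem:walk}(a) gives
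\[
|K|-|K'|\le N(e^+)-N(y)\le\nu(K)-N(y).
\]

It remains to show that $\nu(K')\le N(y)$. Let $s\in K_1\cap E$, and let $x$ be the first point of the walk with $u(x)>u(s)$. It comes no later than $y$. We claim that $\ell(x)\le\ell(s)$. This is clear if $x=x_0$. Otherwise the predecessor $x'$ of $x$ violates~\eqref{eq:left}, so some $s'\in K$ has
\[
u(s')<u(x')\le u(s)\quad\text{and}\quad v(s')\ge v(x').
\]
Since $K$ is a chain, $v(x')<v(s)$. The step from $x'$ to $x$ raises $u$, so it raises $v$ by at most one. Hence $v(x)\le v(s)$, and the claim follows from $v-u=d\ell$. Now~\eqref{eq:monoN} gives $N(s^+)\le N(x)\le N(y)$.

\emph{Case 2: $x_0=(q,u)$ with $q>p$.} Then $\mu$ is stalled at the free slot $(q,u-1)$. Applying Lemma~\ref{lem:local}(a) up to the next contended link gives $N(x_0)\ge\beta$. Thus $H\ge H_0$ on the whole walk. Let $y$ be the first point of the walk such that $u(y)\ge u_0$ and
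\begin{equation}\label{eq:right}
v(s)<v(y)\ \Rightarrow\ u(s)<u(y)\quad\text{for all }s\in K.
\end{equation}
Again $e$ qualifies. Put $K_1=\{s\in K\mid v(s)<v(y)\}$ and form the chain $K'$ as before. All waits between $y$ and $e$ lie in the window. The removed slots lie in distinct rows of $[v(y),v(e)]$, so
\[
|K|-|K'|\le H(e^+)-H(y)\le\chi(K)-H(y).
\]

To see that $\chi(K')\le H(y)$, let $s\in K_1\cap E$, and let $x$ be the first point of the walk with $v(x)>v(s)$. If $x=x_0$, then $\ell(x)\ge\ell(s)$. Otherwise its predecessor $x'$ has $u(x')<u_0$ or violates~\eqref{eq:right}. Either way $u(x')<u(s)$, in the second case because $K$ is a chain and $v(x')\le v(s)$. A step that raises $v$ raises $u$ by at most one, so $u(x)\le u(s)$, and again $\ell(x)\ge\ell(s)$. Now~\eqref{eq:monoH} gives $H(s^+)\le H(x)\le H(y)$.

\emph{Part (b).} Put $H_0=bp$. Trace tight steps back from $e$ within $\sigma$, preferring forward steps. Stop on link $q$, or on link $p$ at a point with $N=0$. Since $N<C$ throughout, Lemma~\ref{lem:local}(b) allows us to continue from every other point on link $p$. Termination follows as before, and $H\ge H_0$ on the walk.

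Now use the exchange of Case~2. The location of $x_0$ matters only when $x=x_0$, and this cannot occur if $x_0$ is on link $p$ with $N(x_0)=0$. Indeed, $v(s)<v(x_0)$ would then imply $u(s)<u(x_0)$, and~\eqref{eq:monoN} would give $N(s^+)=0$. The total loss is therefore at most the range of $\chi$, which is at most $C+b(q-p)$.
\end{proof}

\section{Wormhole Scheduling Analysis}

\begin{lemma}\label{lem:helly}
For unipathic routes, two paths in the dependency graph are disjoint or intersect in a common subpath. Three pairwise intersecting paths have a common link.
\end{lemma}

\begin{proof}
The graph is acyclic, so reachability is a partial order. By uniqueness, a path that contains two links contains every link between them. This gives the first claim. For the second, choose one link from each pairwise intersection. These links are pairwise comparable, and the middle one lies on all three paths.
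\end{proof}

\begin{definition}[Sections]\label{def:sections}
Fix $f_i$. We define a set $P_i$ and the \emph{sections} of each $f_j\in share_i$ in one of two ways.
\begin{itemize}
\item[(A)] For arbitrary routes, $P_i=\emptyset$. The sections of $f_j$ are the maximal common subpaths of $\Lambda_i$ and $\Lambda_j$.
\item[(U)] For unipathic routes, $P_i=share_i\setminus SS_i$. The only section of $f_j$ is
\[
\Lambda_j\cap\Bigl(\Lambda_i\cup\bigcup_{f_k\in P_i,\ k\ge j}\Lambda_k\Bigr).
\]
For $f_j\in P_i$ this is the whole route.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:closed}
Sections are subpaths, and one numbering of the links is consecutive along $\Lambda_i$ and along every section. Suppose that a slot on $\Lambda_i$ is blocked for $f_i$, or that a slot on a section of $f_j$ is blocked for $f_j$. Then a flow of $share_i$ uses this slot on one of its own sections.
\end{lemma}

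\begin{proof}
In (A), all sections lie on $\Lambda_i$, and the claims are immediate. In (U), number each route of $share_i$ so that it agrees with $\Lambda_i$. If two such routes meet, they share a link of $\Lambda_i$ by Lemma~\ref{lem:helly}, so their numberings agree. For the same reason, each nonempty $\Lambda_j\cap\Lambda_k$ meets $\Lambda_j\cap\Lambda_i$, so sections are subpaths.

Finally, let $f_h$ be the blocking flow. The link lies on $\Lambda_i$, or on $\Lambda_k$ for some $f_k\in P_i$ with $k>h$. Since $share_k\subseteq share_i$, we have $f_h\in share_i$ in both cases, and the link belongs to its section.
\end{proof}

The next lemma is the usual carry-in bound.

\begin{lemma}\label{lem:count}
Let $X_j\le T_j$ be a net bound for $f_j$, and fix a window of $X\ge1$ columns. Suppose that the cost of each message of $f_j$ is at most $\widehat C$, and at most the number of columns of the window at which it is pending. If $J\ge\max\{0,X_j-\widehat C\}$, the total cost is at most $\ceiling{(X+J)/T_j}\widehat C$.
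\end{lemma}

\begin{proof}
We may assume $\widehat C\le X_j$. Let $n=\ceiling{(X+J)/T_j}$, and let $M$ messages be pending somewhere in the window. The case $M\le n$ is clear. If $M>n$, the first and last messages together cost at most
\begin{align*}
X+X_j-(M-1)T_j&\le\widehat C-(M-1-n)T_j\\
&\le(n+2-M)\widehat C.
\end{align*}
The others cost at most $(M-2)\widehat C$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X_j\le T_j$ be a net bound for $f_j$ for every $j<i$. Use (A), or use (U) if the routes are unipathic. For each section $\sigma$ of a flow $f_j\in share_i\setminus P_i$, let $\widehat C_\sigma\le X_j$ be a charge. If a positive integer $X\le T_i$ satisfies
\begin{multline}\label{eq:main}
X\ \ge\ C_i+\sum_{f_j\in P_i}\ceiling{\frac{X}{T_j}}C_j\\
+\sum_{f_j\in share_i\setminus P_i}\ \sum_{\sigma\text{ of }f_j}
\ceiling{\frac{X+X_j-\widehat C_\sigma}{T_j}}\widehat C_\sigma,
\end{multline}
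then the response time of $f_i$ is at most $X+a(\eta_i-1)$.
\end{theorem}

Condition~\eqref{eq:main} is the jitter-based response time test for self-suspending tasks on a uniprocessor~\cite{Chen}. By Theorem~\ref{thm:charge}, one may always take
\[
\widehat C_\sigma=\min\bigl\{X_j,\ \max\{C_j,\,2C_j-b\}\bigr\}.
\]

\begin{proof}
Suppose not, and take the first message of $f_i$ that is pending $X$ columns after its release $r$. By Lemma~\ref{lem:walk}(b), the window $[r,r+X)$ contains a chain $K$ of blocked slots on $\Lambda_i$ that leaves at most $C_i-1$ columns empty.

We process the flows of $share_i$ from the lowest priority to the highest. Throughout, $K$ lies in some window of $X$ columns, and each of its slots is used by an unprocessed flow on one of its sections. Processing $f_j$ removes its slots and adds only slots that are blocked for $f_j$ on its sections. By Lemma~\ref{lem:closed}, this preserves the invariant. We show that the number of empty columns grows by at most the term of $f_j$ in~\eqref{eq:main}.

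Let $f_j\notin P_i$. Treat its sections and messages one at a time. For each message, either apply the charge or delete its slots, whichever loses less. Lemma~\ref{lem:count} gives the required bound.

Let $f_j\in P_i$. Its section is $\Lambda_j$, which has charge $C_j$ by Theorem~\ref{thm:charge}(a). At most one message $\mu$ of $f_j$ has a slot in $K$ and was released before the window, say at column $r'$. If $\mu$ exists, let $e$ be its last slot in $K$. Replace $e$ and all earlier slots of $K$ by the chain of Lemma~\ref{lem:walk}(b) for $\mu$ and $z=e$. Move the window to $[r',r'+X)$ and discard the slots beyond it. At most $C_j$ columns up to $u(e)$ are now empty, and every later empty column was an empty column of the old window. So this operation costs at most $C_j$.

Every message of $f_j$ that still has a slot in $K$ was released within the current window. Remove each at cost $C_j$. Together with $\mu$, there are at most $\ceiling{X/T_j}$ such messages.

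At the end $K=\emptyset$, so all $X$ columns are empty. By~\eqref{eq:main}, however, at most $X-1$ columns are empty, a contradiction.
\end{proof}

\section{Analytical Comparison with Existing Tests}

Most examples use a line of routers $V_1,V_2,\dots$ with cores $A_1,A_2,\dots$, which can be laid along any XY path of a mesh. Link $1$ leads from $A_1$ to $V_1$, and link $\ell\ge2$ leads from $V_{\ell-1}$ to $V_\ell$. All routes are numbered to agree on common links. Each flow releases one message, and the periods are so long that every ceiling in~\eqref{eq:old} and~\eqref{eq:main} equals one.

\begin{lemma}\label{lem:park}
Let a message of $C$ flits be released at column $r$. Suppose that a link $\lambda$ of its route is blocked in the columns $[r,r+\theta)$, where $\theta\ge\max\{0,C-d\}$, and that none of the slots listed next is blocked. Then flit $q$ crosses the link $s\ge0$ positions before $\lambda$ in column
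\[
r+q-1+[q>bs]\,\bigl(\theta-(b-d)s\bigr),
\]
and it crosses the later links in the same column as $\lambda$.
\end{lemma}

\begin{proof}
Flit $q$ crosses link $\ell$ in the first free column $\tau(q,\ell)$ that is at least $r$, $\tau(q-1,\ell)+1$, $\tau(q,\ell-1)$, and $\tau(q-b,\ell+1)+d$, where undefined terms are omitted. Since $\theta\ge(b-d)s$ whenever $C>bs$, the stated values respect all four bounds. For $q\le bs$, the first or second bound is attained. For $s\ge1$ and $q>bs$, the fourth is attained. On $\lambda$, the first flit waits until $r+\theta$ and the others follow directly. After $\lambda$, the third bound is attained.
\end{proof}

\subsection{The Factor Two and \spsp{}}

\begin{theorem}\label{thm:tight}
For all $C>b\ge d$, there are three flows with XY routes such that $share_3=\{f_2\}$, $C_2=C$, and one message of $f_2$ delays $f_3$ by $2C-b$ cycles. The bound of Theorem~\ref{thm:main} is attained on this instance.
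\end{theorem}

\begin{proof}
Let $m=\ceiling{C/b}$. Flow $f_1$ sends $C-d$ flits from $A_m$ to $A_{m+2}$ and uses link $m+1$ in the columns $[0,C-d)$. Flow $f_2$ goes from $A_1$ to $A_{m+1}$, and $f_3$ goes from $A_1$ to $A_m$. Both are released at column $0$.

By Lemma~\ref{lem:park}, $f_2$ uses link $1$ in the columns $[0,C)$ and link $m$ in the columns $[C,2C-b)$. It leaves column $C$ free on links $1,\dots,m-1$. Hence the first flit of $f_3$ crosses link $m$ in column $2C-b$. Theorem~\ref{thm:main} gives the matching net bound $C_3+2C-b$.
\end{proof}

Making the links $s$ times as wide replaces every $C_j$ by $\ceiling{C_j/s}$. Routes, priorities, periods, deadlines, $a$, and $c$ stay the same.

\begin{theorem}\label{thm:speed}
Let the routes be unipathic, and let the \spsp{} test accept with bounds $R_j$. Then wormhole switching with links twice as wide meets these bounds for every $b\ge d$. For each $1\le s<2$, links $s$ times as wide are insufficient for some buffer size and some flow set with XY routes.
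\end{theorem}

\begin{proof}
Put $X_j=R_j-a(\eta_j-1)$ and use induction on $i$. On the wider links, Theorem~\ref{thm:charge}(a) gives a charge of at most $2\ceiling{C_j/2}-1\le C_j$. We may therefore use (U) with $\widehat C_\sigma=C_j$, and then $X_j-\widehat C_\sigma=R_j-L_j$. At $X=X_i$, the right side of~\eqref{eq:main} is at most $C_i+\sum_jI_{j\to i}=X_i$, so Theorem~\ref{thm:main} applies.

For the second claim, take the routes of Theorem~\ref{thm:tight} with $b=m$ and $C=m^2$. Give the three flows $\lfloor s(C-d)\rfloor$, $\lfloor sC\rfloor$, and $1$ flits. The \spsp{} test accepts a deadline $D_3=sm^2+O(m)$. Widening the links by $s$ produces the instance of Theorem~\ref{thm:tight}, in which $f_3$ needs more than $2m^2-m$ cycles. This exceeds $D_3$ for large $m$.
\end{proof}

\subsection{The Buffer-Aware Analysis}

IBN charges nothing extra for a flow that is stalled only by direct interferers of $f_i$. However, direct interferers can first delay $f_i$, then rest in buffers beyond $\Lambda_i$, and cause backpressure later.

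\begin{theorem}\label{thm:ibn}
Let $a=1$. For every $b\ge\max\{3,d\}$, IBN underestimates a response time for some flow set with XY routes. For $b=10$ and for $b=100$, an $8\times8$ mesh suffices.
\end{theorem}

\begin{proof}
Choose positive integers $m\ge3$, $w$, $n$, $z$ with
\begin{equation}\label{eq:params}
zw>n(M-1),\qquad\text{where } M=m+w.
\end{equation}
Put $G=b(w+1)$ and $\theta=zG+dm$. The flows, in priority order, are as follows.
\begin{center}\small
\begin{tabular}{llll}
flow & route & flits & release column\\\hline
$h$ & $A_{M+1}\to A_M$ & $\theta$ & $0$\\
$g_x$, $x\le z$ & $A_{m-1}\to A_M$ & $G$ & $(x-1)G$\\
$e_x$, $x\le n$ & $A_1\to A_{M+1}$ & $zG$ & $\theta+d$\\
$f_i$ & $A_1\to A_m$ & $C_i$ & $0$
\end{tabular}
\end{center}
Take $C_i$ so large that all other messages finish before column $C_i$.

The only indirect interferer of $f_i$ is $h$. It meets only the flows $g_x$, on their last link, and each $g_x$ shares only link $m$ with $f_i$. Hence IBN returns at most
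\begin{equation}\label{eq:ibnvalue}
L_i+z(G+w+2+b)+n(zG+M+1).
\end{equation}

\emph{The flows $g_x$.} Apply Lemma~\ref{lem:park} to $g_1,\dots,g_z$ in turn, with $\lambda$ their last link. The slots of $g_x$ lie in the columns $[(x-1)G,xG)$ and in the same interval shifted by $\theta$, so they are not blocked. Together, these flows use link $m$ throughout $[0,zG)$. They use link $M$ in all but $zb$ columns of $W=[\theta+d,\theta+d+zG)$.

\emph{The flows $e_x$.} During $W$, these flows send at most $zb$ flits over link $M$, and hence at most $zb+nb(M-1)$ over link $1$. By~\eqref{eq:params}, this is less than $|W|$. So none of them uses link $1$ in some column $u^*\in W$. All of them still have flits to send, so all are stalled at this free slot.

By Lemma~\ref{lem:local}(a), all are stalled at $(2,u^*-d)$, which is therefore also free for all of them. This repeats until link $m$ is reached. If $S$ denotes the sum of their counters $N$, we obtain
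\begin{align*}
S(1,u^*)&=S\bigl(m,u^*-d(m-1)\bigr)+nb(m-1)\\
&\ge S(m,u^*)+(nb-d)(m-1).
\end{align*}

\emph{The flow $f_i$.} Let its message be pending for $X\ge C_i$ columns. Consider the walk that starts at $(m,0)$, waits until column $zG$, steps backward to link $1$, waits until column $u^*$, steps forward to link $m$, and waits until column $X$. It has $X-d(m-1)$ waits. The number of blocked ones is at least
\[
zG+S(1,u^*)+nzG-S(m,u^*).
\]
By~\eqref{eq:rec}, the counter of $f_i$ grows by at most one per free wait, by at most $b$ per backward step, and not at all otherwise. It grows from $0$ to $C_i$, so
\[
X\ge C_i+zG+nzG+(n-1)(m-1)b.
\]
The response time thus exceeds~\eqref{eq:ibnvalue} by at least
\[
\Delta=(n-1)(m-1)b-z(b+w+2)-n(M+1).
\]

The choice $n=w=k$, $m=k^2+1$, $z=k^2+k+1$ satisfies~\eqref{eq:params} and gives $\Delta=(b-2)k^3-O(k^2)$, which is positive for large $k$. For $b=100$, the choice $(m,w,n,z)=(7,7,2,4)$ has eight flows and $\Delta=134$. For $b=10$, the choice $(10,4,5,17)$ has $\Delta=13$. Both use $15$ routers, which fit on a corner-to-corner XY path of an $8\times8$ mesh.
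\end{proof}

Theorem~\ref{thm:charge}(b) is a valid buffer bound. With sections of type (A), it adds $b(m-1)$ for each flow $e_x$, where IBN adds nothing.

\subsection{The Analysis of Xiong et al.}

\begin{theorem}\label{thm:xlwx}
If the routes are unipathic and XLWX accepts, then its values $R_i$ bound the response times.
\end{theorem}

\begin{proof}
Put $X_i=R_i-a(\eta_i-1)$. We identify the columns of two intersecting routes by giving their common links equal numbers. A message \emph{delivers} in a column if it uses its last link there. Recursively, a message of $f_j\in share_i$ \emph{accounts for} column $u$ \emph{towards} $f_i$ if it is pending at $u$ and either it delivers in $u$, or a message of a flow in $down(j,i)$ accounts for $u$ towards $f_j$.

We prove the following by induction on $i$, and on the messages $\mu$ of $f_i$. The message $\mu$ is pending for at most $X_i$ columns, and the messages of each $f_j\in share_i$ account for at most $I_{j\to i}$ of these columns towards $f_i$. By the hypothesis for $j$, one message of $f_j$ accounts for at most $C_j+B_{j\to i}$ columns towards $f_i$.

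Use sections of type (U), and let $\mu$ be released at column $r$. Let $u_0\le r$ be the last column at which no message of $P_i$ released before $u_0$ is pending. Put $W=[u_0,u_0+X_i)$. Each $f_j$ accounts for at most $I_{j\to i}$ columns of $W$. This follows from Lemma~\ref{lem:count} if $f_j\in SS_i$, and from the choice of $u_0$ otherwise. It remains to show that $\mu$ finishes within $W$.

Suppose not. Then $\mu$ delivers in at most $C_i-1$ columns of $W$. We show that every other column $u\in W$ is accounted for towards $f_i$, which contradicts $X_i=C_i+\sum_jI_{j\to i}$.

By the choice of $u_0$, either $\mu$ or a message of $P_i$ is pending at $u$. Consider those pending messages, together with the messages of $share_i$ that use a link of their section in column $u$. Let $\mu_1$ have the highest priority among them. By Lemma~\ref{lem:closed}, it is not blocked in column $u$ on its section, where the section of $f_i$ is taken to be $\Lambda_i$. Lemma~\ref{lem:local}(c) then shows that $\mu_1\ne\mu$, and that $\mu_1$ either delivers or is blocked on a link after its section.

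Let $\mu_0=\mu$, and let $\lambda_1$ be a link of $\Lambda_i$ on the route of $\mu_1$. As long as $\mu_x$ does not deliver in $u$, Lemma~\ref{lem:local}(c) gives a link $\lambda_{x+1}$ after $\lambda_x$ on which it is blocked by a message $\mu_{x+1}$. Priorities increase, so some $\mu_s$ delivers in $u$. The links $\lambda_1,\dots,\lambda_s$ lie in this order on a path $\Pi$ of the dependency graph. By Lemma~\ref{lem:helly}, any two of the routes involved that meet also meet on $\Pi$. All column identifications therefore agree.

Put $x_0=0$. While $x_t<s$, let $x_{t+1}$ be the largest index whose route meets the route of $\mu_{x_t}$. Consider three consecutive indices $x<y<z$ of this sequence. The routes of $\mu_x$ and $\mu_z$ are disjoint and contain $\lambda_{x+1}$ and $\lambda_z$, respectively. So the former meets $\Pi$ entirely before the latter does. Hence, on the route of $\mu_y$, the links shared with $\mu_z$ come after those shared with $\mu_x$. The flow of $\mu_z$ thus lies in the corresponding set $down$. Working back from $\mu_s$, we find that $\mu_{x_1}$ accounts for $u$ towards $f_i$.
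\end{proof}

\begin{theorem}\label{thm:yx}
Let $a=1$ and $b\ge\max\{3,d\}$. XLWX underestimates a response time for some set of four flows on a mesh, of which three are routed XY and one is routed YX.
\end{theorem}

\begin{proof}
Let $m\ge2$ and $C=bm$. The following flows are released at column $0$. Only $f_2$ is routed YX.
\begin{center}\small
\begin{tabular}{llll}
flow & source & destination & flits\\\hline
$f_1$ & $(m,m)$ & $(m,m+1)$ & $2C-b$\\
$f_2$ & $(m,0)$ & $(m+1,m+1)$ & $C-d$\\
$f_3$ & $(1,0)$ & $(m,1)$ & $C$\\
$f_4$ & $(1,0)$ & $(m+1,m+1)$ & $1$
\end{tabular}
\end{center}
Give every link leaving router $(x,y)$ the number $x+y+1$. Flow $f_1$ blocks $f_2$ on link $2m+1$. By Lemma~\ref{lem:park}, $f_2$ uses its link $m+1$, which it shares with $f_3$, in the columns $[0,C-d)$. It uses its last link, which it shares with $f_4$, in the columns $[2C-b,3C-b-d)$.

As in Theorem~\ref{thm:tight}, $f_3$ holds $f_4$ until column $2C-b$. Then $f_4$ waits for $f_2$ on its last link, so its response time is $L_4+3C-b-d$.

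Both $down(2,4)$ and $down(3,4)$ are empty. XLWX therefore returns $L_4+L_3+L_2=L_4+2C-d+2m+4$. The difference is $(b-2)m-b-4$, which is positive for large $m$.
\end{proof}

On this instance, Theorem~\ref{thm:main} with sections of type (A) is exact.

\section{Implementation Considerations}

The test needs no change to the routers. The least solution of~\eqref{eq:main} is found by the usual fixed-point iteration in pseudo-polynomial time. If the routes are unipathic and $b\ge C_j$ for all $j$, then $C_j$ is a charge for every section of $f_j$. In that case the \spsp{} test is valid for wormhole switching at the same link width.

For unipathic routes, both~\eqref{eq:main} and XLWX are safe, so a designer may use the smaller bound. We do not claim that~\eqref{eq:main} is always smaller, but it can be smaller by any factor. If $f_1$ is made longer in the instance of Theorem~\ref{thm:tight}, with the periods kept long, the XLWX bound for $f_3$ grows without limit while ours stays fixed.

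The proofs rely on private virtual channels, on $b\ge d$, and on equal per-hop delays for header and payload flits. Shared virtual channels and extra routing delays for headers are not covered.

\section{Conclusion}

In the model of Section~II, fixed-priority wormhole switching has a safe uniprocessor abstraction for arbitrary static routes. Backpressure costs at most a factor of two per shared stretch, and this factor is optimal. Under XY routing, two is also the exact worst-case factor in link width that wormhole switching needs to meet the bounds of the \spsp{} test. In the same model, XLWX is safe for unipathic routes but not for all minimal routes, and IBN is unsafe even under XY routing. We have not determined the status of the full analysis in~\cite{Nik}. The instances of Theorem~\ref{thm:ibn} refute any test that returns no more than IBN on them.

\end{document}
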